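\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sp}{\mathbf{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{Sharp error bounds for cumulant-neglect moment closure in stochastic reaction networks satisfying a drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The moment equations of a nonlinear stochastic reaction network generally do not close, and a standard remedy is to set all cumulants above some order $M$ to zero. We determine the worst-case accuracy of this procedure jointly in $M$ and the volume $\Omega$. We consider networks with polynomial propensities in the classical volume scaling, started from a deterministic state, that satisfy a linear drift condition uniformly in $\Omega$. For all large $\Omega$ and every $M\le c\Omega$, we prove that the closed equations give the mean concentrations with error at most $(CM/\Omega)^M$, with a corresponding bound for every retained cumulant. The constants $c$ and $C$ depend on neither $M$ nor $\Omega$, so an order proportional to the volume gives an exponentially small error. The bound holds on finite time intervals, for exponentially long times in the basin of a linearly stable equilibrium, and for all times if that equilibrium is globally attracting. In the same regimes we obtain factorial remainder bounds for van Kampen's system-size expansion. The rate for the means cannot be improved in general, apart from the value of $C$: for an explicit birth--death network and all integer volumes, every steady state of the closure has error at least $\frac14\big(m/(e^2\Omega)\big)^m$, where $m=\min\{M,\Omega\}$. In particular, ergodicity and light tails do not make the closure converge at a fixed volume.

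\section*{Author Summary}

Means and variances of molecule numbers are often computed by moment closure, which replaces infinitely many equations by finitely many. The user chooses how many moments to keep, usually with no guarantee that the answer is accurate or that keeping more will help. We give such a guarantee for the closure that discards high-order cumulants. It applies to mass-action networks in large volumes under a stability condition that, for bimolecular networks, can be certified by a linear program. The guaranteed error falls at least geometrically with the order, until the order reaches a fixed fraction of the volume. Examples show that beyond this range the error can stop falling, and that in a small volume all high orders can predict a negative number of molecules.

\section*{Introduction}

When a reaction network contains bimolecular reactions, the equation for each moment of the molecule numbers typically involves a moment of higher order. The \emph{cumulant-neglect} or \emph{normal} closure of order $M$ ends this hierarchy by declaring all cumulants of order above $M$ to be zero. It goes back at least to Whittle \cite{Whittle} and is widely used in chemical kinetics, ecology and epidemiology \cite{Kuehn,Tutorial}.

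Gupta, Briat and Khammash \cite{GBK} showed that a drift condition on a weighted molecule count yields ergodicity and moment bounds. With a linear bound on the diffusivity it also yields light tails, so that all cumulants exist. They identified this as a prerequisite for cumulant neglect, and used their moment bounds to test a closure on a dimerization network. Such a test can only bound the closure error from below. It leaves open whether the closure is accurate for the networks they certify, whether it stays accurate at long times, and what is gained by raising $M$.

The available answers are formal or numerical. Grima \cite{Grima} compared the closures of orders two and three with the system-size expansion \cite{Kampen} for monostable bimolecular networks, and found that they reproduce its first terms. N{\aa}sell \cite{Nasell} derived asymptotic approximations of low cumulants without imposing a closure. Schnoerr, Sanguinetti and Grima \cite{SSG} studied orders two to five numerically. They found divergent trajectories and negative moments in small systems, and several stable steady states for ergodic networks in large ones. Kuehn's review \cite{Kuehn} singles out the accuracy of closures as a question on which general results are lacking.

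Related approximations are better understood. The law of large numbers \cite{Kurtz} has rigorous corrections of fixed order \cite{Gast}, and the stationary linear noise approximation has error bounds \cite{Grunberg}. The sizes of cumulants are known for mean-field particle systems \cite{PPS,Duerinckx}. Moments can be bounded without a closure \cite{Kuntz,Iwasaki}, and a convergence analysis has recently been given for a polynomial-chaos closure of diffusions on the torus \cite{Torus}. These results do not control the nonlinear cumulant-neglect equations as their order grows.

In this paper we prove an error bound for these equations that is uniform in the order, up to a fixed fraction of the volume. It is also uniform in time when the deterministic model has a globally attracting, linearly stable equilibrium. We then show by an example that the rate is optimal. The key observation is that differentiation on polynomials of degree $M$ costs only a factor $M$. The higher-derivative terms in the equation for the cumulant generating function are therefore small perturbations as long as $M/\Omega$ is small. The proof borrows three known ideas: analytic norms with a shrinking radius, from the Cauchy--Kovalevskaya theorem \cite{Nishida}; geometric weights for a truncated linear hierarchy, as in Carleman linearization \cite{Amini}; and optimal truncation of an asymptotic series \cite{Boyd}.

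\medskip
\textbf{Reaction networks.} There are $d$ species and $K$ reactions, with stoichiometric vectors $\zeta_k\in\mathbb Z^d$. The volume $\Omega$ ranges over an unbounded subset of $[1,\infty)$, and $\eps=1/\Omega$. In state $x\in\mathbb N_0^d$, reaction $k$ fires at rate
\[
\Omega\,a_k(x/\Omega,\eps),
\]
where $a_k$ is a fixed real polynomial in all its arguments. For a mass-action reaction with $\nu_i$ reactant molecules of species $i$, the function $a_k(\xi,\eps)$ is a constant multiple of $\prod_i\prod_{0\le j<\nu_i}(\xi_i-j\eps)$.

Concentrations take values in a closed set $\mathcal D\subset\R^d_{\ge0}$. Usually $\mathcal D$ is the whole orthant, but it may be smaller if conservation relations have been used to eliminate species. On $\mathcal D_\Omega=\mathcal D\cap\eps\mathbb N_0^d$ the rates are nonnegative, and no reaction with a positive rate leads out of $\mathcal D_\Omega$.

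\textbf{Deterministic models.} The reaction rate equations are
\begin{equation}\label{rre}
\dot\phi=F(\phi),\qquad \phi(0)=\xi_0,\qquad F(\xi)=\sum_{k=1}^K a_k(\xi,0)\zeta_k .
\end{equation}
We assume that solutions starting in $\mathcal D$ exist for all $t\ge0$ and remain in $\mathcal D$. An equilibrium $\xi^*\in\mathcal D$ is \emph{linearly stable} if all eigenvalues of $DF(\xi^*)$ have negative real part.

\textbf{Stochastic models.} Let $X(t)$ be the Markov process with the above rates, and let $\xi(t)=X(t)/\Omega$ start from $\xi_0\in\mathcal D_\Omega$. For a multi-index $\alpha\neq0$, let $\kappa_\alpha(t)$ be the corresponding joint cumulant of $X(t)$, and put
\[
s_\alpha(t)=\frac{\kappa_\alpha(t)}{\Omega\,\alpha!},\qquad S(\theta,t)=\sum_{\alpha\ne0} s_\alpha(t)\theta^\alpha .
\]
Thus $S$ is the formal series of $\eps\log\E e^{\ip{\theta}{X(t)}}$, and the $s_\alpha$ with $|\alpha|=1$ are the mean concentrations. As far as the moments involved are finite, the moment equations read
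\begin{equation}\label{exact}
\partial_tS=\mathcal H(S):=\sum_{k=1}^K\big(e^{\ip{\theta}{\zeta_k}}-1\big)\,e^{-\Omega S}\,a_k(\eps\nabla_\theta,\eps)\,e^{\Omega S}.
\end{equation}

\textbf{Cumulant neglect.} Let $\Pi_M$ delete all terms of total degree above $M$. The closure of order $M$ is the system of ordinary differential equations
\begin{equation}\label{closure}
\partial_tS^M=\Pi_M\mathcal H(S^M),\qquad S^M(\theta,0)=\ip{\theta}{\xi_0},
\end{equation}
for the polynomial $S^M=\sum_{1\le|\alpha|\le M}s^M_\alpha\theta^\alpha$. These are the equations for the cumulants up to order $M$, with all higher cumulants replaced by zero.

\section*{Results}

\subsection*{Preliminaries}

We use a version of the drift-diffusivity condition of \cite{GBK} that is uniform in the volume and combines its two inequalities into one.

\begin{condition}[$\mathbf{DD}_\Omega$]
There are a positive vector $v\in\R^d$ and positive constants $c_0,c_1,c_2$ such that, with $w(\xi)=1+\ip v\xi$, for all large $\Omega$ and all $\xi\in\mathcal D_\Omega$,
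\[
\sum_{k=1}^K a_k(\xi,\eps)\left(\ip v{\zeta_k}+c_0\frac{\ip v{\zeta_k}^2}{w(\xi)}\right)\le c_1-c_2w(\xi).
\]
\end{condition}

Fix a compact set $\mathcal K\subset\mathcal D$ of initial concentrations. We consider three regimes, each with its own time interval $I$.
\begin{description}
\item[R1] The deterministic dynamics is arbitrary, and $I=[0,T]$ for a fixed $T$.
\item[R2] $\mathcal K$ lies in the basin of a linearly stable equilibrium $\xi^*$, and $I=[0,e^{c\Omega}]$, with $c>0$ as in the theorems below.
\item[R3] A linearly stable equilibrium $\xi^*$ attracts every point of $\mathcal D$, and $I=[0,\infty)$.
\end{description}
The constants $c$ and $C$ below depend only on the network, on $\mathcal K$ and, in \textbf{R1}, on $T$.

\subsection*{General Results}

The proofs are collected in Supplementary Material \textbf{S1}, which follows the Discussion.

\medskip
\textbf{Closure error.} Our main result bounds the error in every cumulant that the closure retains.

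\begin{theorem}[Accuracy of cumulant neglect]\label{main}
Assume Condition $\mathbf{DD}_\Omega$ and one of \textbf{R1}--\textbf{R3}. There are $c,C>0$ with $Cc\le e^{-1}$ such that the following holds for all $\Omega\ge C$, all $\xi_0\in\mathcal K\cap\mathcal D_\Omega$ and all $1\le M\le c\Omega$. The solution of \eqref{closure} exists on $I$, the cumulants of $X(t)$ up to order $M$ are finite, and
\begin{equation}\label{bound}
\sup_{t\in I}\big|s^M_\alpha(t)-s_\alpha(t)\big|\le C^{|\alpha|}\left(\frac{CM}{\Omega}\right)^{M+1-|\alpha|},\qquad 1\le|\alpha|\le M .
\end{equation}
\end{theorem}

For fixed $M$ the error in the mean concentrations is $O(\Omega^{-M})$. The cases $M=2,3$ of \eqref{bound} confirm the orders found formally in \cite{Grima}. For $M=\lfloor c\Omega\rfloor$, the error in each fixed $s_\alpha$ is $O(e^{-c\Omega})$.

\medskip
\textbf{Long-term behavior.} In the same range of orders, the closure inherits every linearly stable equilibrium of the deterministic model.

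\begin{corollary}[Steady states]\label{steady}
Assume Condition $\mathbf{DD}_\Omega$ and \textbf{R2} or \textbf{R3}. There are $c,C>0$ such that, for $\Omega\ge C$ and $1\le M\le c\Omega$, the closure has a locally exponentially stable steady state whose mean concentration is within $C/\Omega$ of $\xi^*$. It attracts the solutions of \eqref{closure} with $\xi_0\in\mathcal K$. In regime \textbf{R3}, if the process is irreducible on $\mathcal D_\Omega$, this steady state approximates the stationary cumulants with the error bound \eqref{bound}.
\end{corollary}

Suppose instead that an irreducible network satisfying $\mathbf{DD}_\Omega$ has two linearly stable equilibria. For large $\Omega$ and all $M\le c\Omega$, the closure then has two stable steady states whose mean concentrations stay a fixed distance apart. The process is ergodic, so at least one of them has an error of order one. Hence global attraction cannot be dropped from \textbf{R3}.

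\medskip
\textbf{The system-size expansion.} Solving \eqref{exact} formally in powers of $\eps$ gives van Kampen's expansion $s_\alpha\sim\sum_{j\ge0}s^{(j)}_\alpha(t)\,\Omega^{-j}$, whose coefficients depend on $\xi_0$ but not on $\Omega$. The closure lets us estimate its remainder.

\begin{theorem}[Factorial remainder bounds]\label{sse}
Under the assumptions of Theorem \ref{main}, there are $c,C>0$ such that for $\Omega\ge C$, $\xi_0\in\mathcal K\cap\mathcal D_\Omega$, $J\ge1$ and $J+|\alpha|\le c\Omega$,
\[
\sup_{t\in I}\Big|s_\alpha(t)-\sum_{j<J}s_\alpha^{(j)}(t)\,\Omega^{-j}\Big|\le C^{|\alpha|}\left(\frac{C(J+|\alpha|)}{\Omega}\right)^{J}.
\]
In particular, for fixed $\alpha$, truncation at a small multiple of $\Omega$ terms gives an error that is exponentially small in $\Omega$.
\end{theorem}

\section*{Methods}

We now show how the hypotheses can be checked, and give examples that mark the limits of the results.

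\subsection*{Results for bimolecular reaction networks}

\begin{proposition}\label{bimol}
Consider a mass-action network on $\mathcal D=\R^d_{\ge0}$ with at most two reactant molecules per reaction. Suppose that for some positive vector $v$ and some $b_1,b_2>0$,
\begin{equation}\label{lin}
\ip v{F(\xi)}\le b_1-b_2\ip v\xi\qquad\text{for all }\xi\in\R^d_{\ge0}.
\end{equation}
Then Condition $\mathbf{DD}_\Omega$ holds.
\end{proposition}

Write $\ip v{F(\xi)}=\xi^\intercal Q(v)\xi+\xi^\intercal A_0v+b^\intercal v$. Then \eqref{lin} holds whenever $v>0$, $A_0v<0$ and $Q(v)\le0$ componentwise. These are the linear constraints of \cite{GBK}, applied to the macroscopic rate constants. Inequality \eqref{lin} also makes the solutions of \eqref{rre} bounded.

\subsection*{Dimerization}

The network used to test a closure in \cite{GBK} has production of $\Sp_1$, reversible dimerization $2\Sp_1\rightleftharpoons\Sp_2$, and degradation of both species. Its vector field is
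\[
F(\xi)=\big(k-\gamma_1\xi_1-2k_{12}\xi_1^2+2k_{21}\xi_2,\;\;k_{12}\xi_1^2-(k_{21}+\gamma_2)\xi_2\big).
\]
The vector $v=(1,2)$ satisfies \eqref{lin}. There is exactly one nonnegative equilibrium, and on the orthant $DF$ has negative trace and positive determinant. By the Bendixson criterion and the Poincar\'e--Bendixson theorem, \textbf{R3} holds. For all positive rate constants, \eqref{bound} therefore holds uniformly in time.

\subsection*{Schl\"ogl model}

The mass-action network $2\Sp\rightleftharpoons3\Sp$, $\emptyset\rightleftharpoons\Sp$ satisfies $\mathbf{DD}_\Omega$ with $v=1$ and $c_0=1/2$, because the cubic loss term dominates. Suppose that it has two linearly stable equilibria. By Corollary \ref{steady}, the closure of order $M$ has two stable steady states once $\Omega$ exceeds a constant multiple of $M$. This is consistent with the thresholds $147$, $346$, $530$ and $707$ computed in \cite{SSG} for $M=2,3,4,5$ and one set of rate constants. By Theorem \ref{main}, these steady states give the cumulants of the two metastable phases for exponentially long times.

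\subsection*{The rate is optimal}

Consider the one-species network with birth and death rates
\begin{equation}\label{bd}
\frac{(x+\Omega)(x+\Omega+1)}{2\Omega}\qquad\text{and}\qquad\frac{x(x+\Omega)}{\Omega}.
\end{equation}
These come from the mass-action reactions
\[
\emptyset\xrightarrow{(1+\eps)/2}\Sp\xrightarrow{1+\eps}2\Sp\xrightarrow{1/2}3\Sp,\qquad 2\Sp\xrightarrow{\;1\;}\Sp\xrightarrow{1+\eps}\emptyset .
\]
The factors $1+\eps$ are allowed in our setting, and they make the stationary law explicit. It is negative binomial, with moment generating function $(2-e^\theta)^{-\Omega}$ and mean concentration $1$. Condition $\mathbf{DD}_\Omega$ holds with $v=1$, and so does \textbf{R3}, since $F(\xi)=(1-\xi^2)/2$.

\begin{theorem}[Matching lower bound]\label{lower}
Let $\Omega$ and $M$ be positive integers, and let $m=\min\{M,\Omega\}$. In every steady state of the closure of order $M$ for \eqref{bd}, the mean concentration $\bar s_1$ satisfies
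\[
|\bar s_1-1|\ \ge\ \frac14\left(\frac{m}{e^2\Omega}\right)^{m}\ \ge\ \frac14e^{-2\Omega}.
\]
\end{theorem}

Together with Corollary \ref{steady}, this shows that the rate $(CM/\Omega)^M$ is optimal up to the value of $C$. For this network and large $\Omega$, the best steady-state error over all orders lies between two decaying exponentials in $\Omega$.

\subsection*{A negative mean at all high orders}

In a small volume the failure can be worse. Take $\Omega=1$ and the mass-action network
\begin{equation}\label{neg}
\emptyset\xrightarrow{1/4}\Sp_1\xrightarrow{1/2}2\Sp_1,\qquad \emptyset\xrightarrow{1}\Sp_2,\qquad \Sp_1+\Sp_2\xrightarrow{3}\Sp_1+\Sp_3,\qquad \Sp_i\xrightarrow{1}\emptyset\quad(i=1,2,3).
\end{equation}
It is irreducible. The total molecule count is conserved by the bimolecular reaction and has drift $\frac54-\frac12x_1-x_2-x_3$. The strongest conclusions of \cite{GBK} therefore apply: the process is exponentially ergodic and uniformly light-tailed, and all its moments converge.

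\begin{theorem}\label{negative}
For the network \eqref{neg}, the closure equations for the $s^M_\alpha$ with $\alpha_2\le1$ and $\alpha_3=0$ form a closed subsystem. For all large $M$ this subsystem has exactly one steady state. Its mean number of $\Sp_2$ molecules converges to a strictly negative limit as $M\to\infty$.
\end{theorem}

\section*{Discussion}

For networks satisfying $\mathbf{DD}_\Omega$, and in regimes \textbf{R1}--\textbf{R3}, cumulant neglect is an asymptotic method whose small parameter is $M/\Omega$. In the range $M\le c\Omega$, the error in the mean concentrations is at most $Ce^{-M}$. A tolerance $\tau\ge Ce^{-\lfloor c\Omega\rfloor}$ is thus reached at order $M=O(\log(1/\tau))$, and the number $\binom{M+d}{d}-1$ of equations required does not grow with the volume.

Outside this range, the existence of all cumulants does not justify the method. In both of our counterexamples the stationary tail is geometric, so the cumulant generating function has a singularity on the real axis. This singularity makes the high cumulants large, and setting one of them to zero selects a wrong solution of the stationary equations.

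The results have three limitations. The constants depend on the network, and we have not optimized them or tracked their growth with $d$. The classical scaling with polynomial propensities does not cover Hill functions, or genes whose copy number stays fixed as $\Omega$ grows. Finally, for trajectories attracted to a limit cycle we only obtain the finite-time statement \textbf{R1}.

\section*{Supplementary Material S1: Proofs}

We first bound the solutions of the closure and compare closures of different orders, without using probability. We then compare a single closure, of order proportional to $\Omega$, with the Markov process.

Let $n\ge2$ bound the degrees of the $a_k$ in $\xi$. Put $I_0=[0,T]$ in \textbf{R1}. In \textbf{R2} and \textbf{R3}, put $I_0=[0,\infty)$ and add $\xi^*$ to $\mathcal K$. The solutions $\phi$ with $\xi_0\in\mathcal K$ are uniformly bounded on $I_0$. All estimates are uniform in $\xi_0\in\mathcal K$, and $C$ may change from line to line.

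\subsection*{Coordinates and norms}

Let $A(t)=DF(\phi(t))$, and for a complex matrix $A$ put
\[
\ell(A)=\max_i\operatorname{Re}A_{ii}+\sum_{i\ne j}|A_{ij}|.
\]
In \textbf{R1} take $\lambda=1$. In \textbf{R2} and \textbf{R3}, choose complex linear coordinates in which $DF(\xi^*)$ is triangular with small off-diagonal entries, so that $\ell(DF(\xi^*))\le-2\lambda$ for some $\lambda>0$. The vectors $\zeta_k$ transform like $\xi$, and $\theta$ transforms dually. This change commutes with $\Pi_M$, so it preserves \eqref{closure}. It changes the sum of the absolute values of the coefficients of degree $m$ by a factor of at most $C^m$. We may therefore work in the new coordinates, where $|\cdot|$ denotes the maximum norm of a vector.

In \textbf{R2} and \textbf{R3} we have $\phi(t)\to\xi^*$ uniformly on $\mathcal K$, so $\ell(A(t))\le-\lambda$ after a fixed time. In all three regimes, the function
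\[
\gamma(t)=\exp\Big(-\int_0^t\big(\ell(A(s))+\lambda\big)_+\,ds\Big)
\]
therefore satisfies, for some $\gamma_0>0$,
\begin{equation}\label{gamma}
\gamma_0\le\gamma\le1,\qquad \ell(A(t))+\gamma'(t)/\gamma(t)\le-\lambda\qquad\text{on }I_0.
\end{equation}

For a power series $f=\sum f_\alpha\theta^\alpha$, put
\[
\|f\|_\rho=\sum_\alpha|f_\alpha|\rho^{|\alpha|},\qquad Nf=\sum_\alpha|\alpha|f_\alpha\theta^\alpha .
\]
This norm is submultiplicative, and $\Pi_M$ does not increase it. We have $\|\partial_if\|_\rho\le\rho^{-1}\|Nf\|_\rho$ and $\|Nf\|_\rho\le(\deg f)\|f\|_\rho$. If $f(0)=0$, then $\|f\|_\rho\le\|Nf\|_\rho$. The quantity $\rho^{-1}\|Nf\|_\rho$ is nondecreasing in $\rho$. We write $D^+$ for the upper right derivative in time.

\begin{lemma}\label{Llin}
Let $f(t)$ be a $C^1$ family of polynomials of bounded degree with $\partial_tf=\sum_{i,j}B_{ij}(t)\theta_i\partial_jf+g$. If $\rho(t)>0$ is $C^1$ and $\ell(B)+\rho'/\rho\le-\lambda$, then
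\[
D^+\|f\|_{\rho(t)}\le-\lambda\|Nf\|_{\rho(t)}+\|g\|_{\rho(t)}.
\]
\end{lemma}

\begin{proof}
The diagonal terms multiply $f_\alpha$ by $\sum_i\alpha_iB_{ii}$, whose real part is at most $|\alpha|\max_i\operatorname{Re}B_{ii}$. An off-diagonal term has norm at most $|B_{ij}|\|Nf\|_\rho$. The moving radius contributes $(\rho'/\rho)\|Nf\|_\rho$.
\end{proof}

\subsection*{Stability of the closed equations}

Write $S^M=\ip\theta{\phi(t)}+U^M$, and expand $a_k(\phi(t)+y,\eps)=\sum_{|\beta|\le n}a_{k,\beta}(t,\eps)y^\beta$. The expressions $B_\beta(U)=e^{-\Omega U}(\eps\nabla)^\beta e^{\Omega U}$ satisfy
\begin{equation}\label{rec}
B_0=1,\qquad B_{\beta+e_i}(U)=(\partial_iU)\,B_\beta(U)+\eps\,\partial_iB_\beta(U).
\end{equation}
The closure becomes
\begin{equation}\label{Ueq}
\partial_tU^M=\sum_{i,j}A_{ij}(t)\theta_i\partial_jU^M+\Pi_M\mathcal R(U^M),\qquad U^M|_{t=0}=0,
\end{equation}
with $\mathcal R(U)=\sum_{|\beta|\le n}g_\beta B_\beta(U)$. Here $g_\beta$ is $\sum_k(e^{\ip\theta{\zeta_k}}-1)a_{k,\beta}$, from which we subtract $\ip\theta{F(\phi)}$ if $\beta=0$ and $\sum_iA_{ij}\theta_i$ if $\beta=e_j$. Equation \eqref{Ueq} is polynomial in $\eps$, so it also makes sense for complex $\eps$.

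\begin{lemma}\label{Lnl}
There are $q\in(0,1)$ and $C_0>0$ with the following property. Let $\eps\in\mathbb C$ and $D\ge1$. Call a polynomial $U$ of degree at most $D$, with no constant term, \emph{small at radius} $\rho$ if
\[
\max\{\rho,\ |\eps|D/\rho,\ \|NU\|_\rho/\rho\}\le q .
\]
If $U$ and $V$ are small at radius $\rho$, then for all $t\in I_0$,
\begin{align}
\|N\mathcal R(U)\|_\rho&\le C_0\rho^2+\tfrac\lambda2\|N^2U\|_\rho,\label{tame}\\
\|\mathcal R(U)-\mathcal R(V)\|_\rho&\le\tfrac\lambda2\|N(U-V)\|_\rho.\label{lip}
\end{align}
\end{lemma}

\begin{proof}
We omit the subscript $\rho$ and put $\|f\|'=\|f\|+\|Nf\|$. This norm is submultiplicative, and
\[
\|fg\|'\le\|f\|'\|g\|+\|f\|\|g\|',\qquad \|\partial_iU\|\le q,\qquad\|\partial_iU\|'\le\rho^{-1}\|N^2U\|.
\]
On polynomials of degree at most $nD$, the operator $\eps\partial_i$ has norm at most $nq$ for both norms. Put $\bar q=(n+1)q$, and assume $\bar q\le1$. Induction in \eqref{rec} gives, for $1\le b=|\beta|\le n$,
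\[
\|B_\beta(U)\|\le\bar q^{\,b},\qquad
\|B_\beta(U)\|'\le b\,\bar q^{\,b-1}\frac{\|N^2U\|}\rho,\qquad
\|B_\beta(U)-B_\beta(V)\|\le b\,\bar q^{\,b-1}\frac{\|N(U-V)\|}\rho .
\]
The last bound uses the identity
\[
B_{\beta+e_i}(U)-B_{\beta+e_i}(V)=(\partial_iU+\eps\partial_i)\big(B_\beta(U)-B_\beta(V)\big)+B_\beta(V)\,\partial_i(U-V).
\]
No $g_\beta$ has a constant term, and for $|\beta|\le1$ its linear coefficients are $O(|\eps|)$. Since $|\eps|\le\rho\le1$, we get $\|g_\beta\|'\le C\rho^2$ for $|\beta|\le1$, and $\|g_\beta\|'\le C\rho$ otherwise. Summing over $\beta$ proves \eqref{tame} and \eqref{lip} with $C(\rho+\bar q)$ in place of $\lambda/2$. Now take $q$ small.
\end{proof}

Fix the constants
\[
\delta=\frac{q\gamma_0}{n+1},\qquad C_1=\frac{2C_0}\lambda,\qquad\rho_0=\min\Big\{q,\frac{q\gamma_0}{2C_1}\Big\}.
\]

\begin{lemma}\label{Lex}
Let $0<\rho\le\rho_0$, and let $\eps\in\mathbb C$ satisfy $|\eps|M\le\delta\rho$. Then $U^M$ exists on $I_0$, and
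\[
\|NU^M(t)\|_{\rho\gamma(t)}\le C_1\rho^2\le\tfrac12q\rho\gamma(t).
\]
\end{lemma}

\begin{proof}
Let $E(t)$ be the left side. The operator $N$ commutes with $\Pi_M$ and with the linear term of \eqref{Ueq}. While $E\le q\rho\gamma$, the polynomial $U^M$ is small at radius $\rho\gamma$. Lemma \ref{Llin} applied to $NU^M$, together with \eqref{gamma} and \eqref{tame}, then gives
\[
D^+E\le-\tfrac\lambda2\|N^2U^M\|_{\rho\gamma}+C_0\rho^2\le-\tfrac\lambda2E+C_0\rho^2 .
\]
Since $E(0)=0$, we obtain $E\le C_1\rho^2\le q\rho\gamma/2$. Thus $E$ never reaches $q\rho\gamma$, and the solution of the finite-dimensional system extends to all of $I_0$.
\end{proof}

\begin{lemma}\label{Ltwo}
Let $1\le m\le M\le M'$ and $0<\eps M'\le\delta\rho_0$. Then on $I_0$,
\[
\sum_{|\alpha|=m}\big|s^M_\alpha-s^{M'}_\alpha\big|\le C^m(C\eps M)^{M+1-m}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\eps M/\delta\le\rho_0$, $V=\Pi_{M+n}U^{M'}$ and $W=U^M-\Pi_MV$. The operator $\mathcal R$ involves derivatives of order at most $n$, so $\Pi_M\mathcal R(U^{M'})=\Pi_M\mathcal R(V)$. Hence
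\[
\partial_tW=\sum_{i,j}A_{ij}\theta_i\partial_jW+\Pi_M\big(\mathcal R(U^M)-\mathcal R(V)\big),\qquad W|_{t=0}=0 .
\]
Take $D=M+n\le(n+1)M$, so that $\eps D/(\rho\gamma)\le q$. Apply Lemma \ref{Lex} to $U^M$ with $\rho$, and to $U^{M'}$ with $\rho_0$. By the monotonicity of $\rho^{-1}\|Nf\|_\rho$, both $U^M$ and $V$ are small at radius $\rho\gamma$. Moreover,
\[
\|N(V-\Pi_MV)\|_{\rho\gamma}\le\sigma:=C_1\rho_0^2(\rho/\rho_0)^{M+1}.
\]
Lemma \ref{Llin} and \eqref{lip} give $D^+\|W\|_{\rho\gamma}\le-\frac\lambda2\|W\|_{\rho\gamma}+\frac\lambda2\sigma$, so $\|W\|_{\rho\gamma}\le\sigma$. Dividing by $(\rho\gamma_0)^m$ proves the claim.
\end{proof}

\subsection*{Concentration of the Markov process}

Put $Y(t)=\xi(t)-\phi(t)$.

\begin{lemma}\label{Lprob}
There are $b,R>0$ such that, for large $\Omega$, the process is nonexplosive and
\begin{equation}\label{mom}
\sup_{t\ge0}\E\,w(\xi(t))^p\le R^p\qquad(2\le p\le b\Omega).
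\end{equation}
For each $r>0$ there is $\eta_r>0$ such that, for large $\Omega$,
\[
\E|Y(t)|^j\le r^j\qquad(1\le j\le\eta_r\Omega).
\]
This holds for all $t\in I_0$, with the restriction $t\le e^{\eta_r\Omega}$ in \textbf{R2}.
\end{lemma}

\begin{proof}
Let $\mathbb A$ be the generator of $\xi(t)$, and let $z=\max_k|\ip v{\zeta_k}|$. Taylor's formula and $w\ge1$ give
\[
\mathbb Aw^p\le pw^{p-1}\sum_ka_k\Big(\ip v{\zeta_k}+\tfrac12p\eps e^{p\eps z}\frac{\ip v{\zeta_k}^2}{w}\Big).
\]
Choose $b$ with $be^{bz}\le2c_0$. Condition $\mathbf{DD}_\Omega$ and convexity then yield
\[
\mathbb Aw^p\le pw^{p-1}(c_1-c_2w)\le c_2\big((c_1/c_2)^p-w^p\big).
\]
The usual stopping argument and Fatou's lemma \cite{MT} give nonexplosion and \eqref{mom}, with $R=\max\{c_1/c_2,\max_{\mathcal K}w\}$.

We next use the exponential form of the law of large numbers \cite{DN}. For a compact $\mathcal K'\subset\mathcal D$ and $T',r'>0$, there is $c'>0$ such that for large $\Omega$, uniformly over initial states in $\mathcal K'\cap\mathcal D_\Omega$,
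\begin{equation}\label{lln}
\Prob\Big(\sup_{t\le T'}|\xi(t)-\phi(t)|>r'\Big)\le e^{-c'\Omega}.
\end{equation}
Indeed, until the process leaves a bounded neighborhood of the trajectories, its drift is $F+O(\eps)$ and it makes jumps of size $O(\eps)$ at rate $O(\Omega)$. The exponential martingale inequality and Gronwall's lemma give \eqref{lln}.

We claim that for each $u>0$ there is $c_u>0$ such that, for large $\Omega$,
\begin{equation}\label{conc}
\Prob(|Y(t)|>u)\le e^{-c_u\Omega}
\end{equation}
for $t\in I_0$, with $t\le e^{c_u\Omega}$ in \textbf{R2}. In \textbf{R1} this is \eqref{lln}.

In \textbf{R3}, let $\mathcal K'=\{\xi\in\mathcal D:w(\xi)\le eR\}$, which is compact and contains $\mathcal K$. By \eqref{mom}, $\Prob(\xi(t)\notin\mathcal K')\le e^{-\lfloor b\Omega\rfloor}$ for all $t$. Choose $T'$ so that deterministic solutions from $\mathcal K'$ are within $u/3$ of $\xi^*$ from time $T'$ on. For $t\le T'$ use \eqref{lln}. For $t>T'$, restart the process at $t-T'$ and use \eqref{lln} with $r'=u/3$.

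In \textbf{R2}, let $B$ be the intersection of $\mathcal D$ with a closed ball about $\xi^*$ of radius $2r'\le u/3$. Take $r'$ so small that solutions from $B$ stay within $u/3$ of $\xi^*$ and converge to it. Choose $T'$ so that solutions from $\mathcal K\cup B$ are within $r'$ of $\xi^*$ from time $T'$ on. Apply \eqref{lln} on successive intervals of length $T'$. Until the first failure, each interval ends in $B$ and $|Y|\le u$. Hence $\Prob(|Y(t)|>u)\le(1+t/T')e^{-c'\Omega}$, which proves \eqref{conc}.

Finally, \eqref{mom}, \eqref{conc} with $u=r/2$, and the Cauchy--Schwarz inequality give, for $2j\le b\Omega$,
\[
\E|Y(t)|^j\le(r/2)^j+C^je^{-c_u\Omega/2}.
\]
If $\eta_r$ is small, the last term is at most $(r/2)^j$ for $j\le\eta_r\Omega$.
\end{proof}

\subsection*{Comparison at an order proportional to the volume}

\begin{lemma}\label{Ltop}
There are $\eta\in(0,\delta\rho_0]$ and $\rho_1>0$ such that, for large $\Omega$ and $M'=\lfloor\eta\Omega\rfloor$,
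\[
\|\Pi_{M'}S(t)-S^{M'}(t)\|_{\rho_1}\le e^{-\eta\Omega/4}.
\]
This holds for all $t\in I_0$, with the restriction $t\le e^{\eta\Omega}$ in \textbf{R2}.
\end{lemma}

\begin{proof}
\emph{Step 1: a common linear equation.} The generator of $Y$ acts on polynomials by
\[
\mathcal L_tf(y)=\Omega\sum_ka_k(\phi(t)+y,\eps)\big(f(y+\eps\zeta_k)-f(y)\big)-\ip{F(\phi(t))}{\nabla f(y)}.
\]
Let $\psi=e^{\Omega U^{M'}}$, and define two linear functionals on polynomials:
\[
\mu_t(f)=\E f(Y(t)),\qquad\tilde\mu_t(f)=f(\eps\nabla_\theta)\psi(\theta,t)\big|_{\theta=0}.
\]
Both equal $f(0)$ at $t=0$. For $\deg f\le M'$ they satisfy
\begin{equation}\label{both}
\frac d{dt}\mu_t(f)=\mu_t(\mathcal L_tf),\qquad\frac d{dt}\tilde\mu_t(f)=\tilde\mu_t(\mathcal L_tf).
\end{equation}
The first identity is Dynkin's formula, which \eqref{mom} justifies for large $\Omega$ if $\eta\le b/4$. For the second, multiply the closure equation by $\Omega\psi$. Up to terms of degree above $M'$, this gives
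\[
\partial_t\psi=\Omega\sum_k(e^{\ip\theta{\zeta_k}}-1)\,a_k(\phi+\eps\nabla,\eps)\psi-\Omega\ip\theta{F(\phi)}\psi .
\]
Apply $f(\eps\nabla)$ at $\theta=0$. At that point, for any series $h$, we have $f(\eps\nabla)(e^{\ip\theta\zeta}h)=f(\eps\nabla+\eps\zeta)h$ and $f(\eps\nabla)(\Omega\theta_ih)=(\partial_if)(\eps\nabla)h$. This proves \eqref{both}.

\emph{Step 2: the generator is close to its linear part.} Write $\mathcal L_tf=\sum_{i,j}A_{ij}y_j\partial_if+\mathcal E_tf$, and use the same norms for polynomials in $y$. Suppose that $\deg f\le M'$ and $\eps M'\le\rho\le1$. Expand $f(y+\eps\zeta_k)$ by Taylor's formula. The first-order part of $\mathcal E_t$ has coefficients of norm at most $C(\rho^2+\eps)$. The term of order $j\ge2$ has norm at most $\eps^{j-1}(C/\rho)^j(M')^{j-1}\|Nf\|_\rho/j!$. Therefore
\[
\|\mathcal E_tf\|_\rho\le C\big(\rho+\eps M'/\rho^2\big)\|Nf\|_\rho .
\]
Fix $r\in(0,\gamma_0]$ small. Then for all sufficiently small $\eta$,
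\begin{equation}\label{Esmall}
\|\mathcal E_tf\|_\rho\le\tfrac\lambda2\|Nf\|_\rho\qquad(r\le\rho\le r/\gamma_0,\ \deg f\le M').
\end{equation}

\emph{Step 3: the first omitted moments are small.} Let $M'<|\alpha|\le M'+n$. For large $\Omega$ we have $\eta\Omega<|\alpha|\le2\eta\Omega$. If $\eta$ is small, Lemma \ref{Lex} applies with $\rho=\sqrt\eta$ and gives $\|\psi\|_{\gamma_0\sqrt\eta}\le e^{C_1\eta\Omega}\le e^{C_1|\alpha|}$. Since $\alpha!\le|\alpha|^{|\alpha|}$,
\[
|\tilde\mu_t(y^\alpha)|=\eps^{|\alpha|}\alpha!\,|\psi_\alpha|\le\big(2e^{C_1}\sqrt\eta/\gamma_0\big)^{|\alpha|}.
\]
Now fix $\eta\le\delta\rho_0$ so small that the preceding requirements hold, that $2e^{C_1}\sqrt\eta/\gamma_0\le r/2$, and that $2\eta\le\eta_{r/2}$. With Lemma \ref{Lprob}, we obtain
\begin{equation}\label{topm}
|\mu_t(y^\alpha)|,\ |\tilde\mu_t(y^\alpha)|\le(r/2)^{|\alpha|}\qquad(M'<|\alpha|\le M'+n).
\end{equation}

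\emph{Step 4: duality.} Fix $t$ and $|\alpha|\le M'$. Solve $\partial_sf_s=-\Pi_{M'}\mathcal L_sf_s$ backwards on $[0,t]$ from $f_t=y^\alpha$. Apply Lemma \ref{Llin} in reversed time, with matrix $A(s)^\intercal$ and radius $r/\gamma(s)$. Its hypothesis follows from \eqref{gamma}, because $\ell(A^\intercal)=\ell(A)$ and the logarithmic derivative of this radius in reversed time is $\gamma'/\gamma$. Using \eqref{Esmall} and integrating gives
\[
\frac\lambda2\int_0^t\|Nf_s\|_{r/\gamma(s)}\,ds\le\|f_t\|_{r/\gamma(t)}\le1 .
\]
The residual $h_s=\partial_sf_s+\mathcal L_sf_s=(1-\Pi_{M'})\mathcal E_sf_s$ contains only degrees in $(M',M'+n]$. By \eqref{Esmall}, $\int_0^t\|h_s\|_r\,ds\le1$. Hence \eqref{both} and \eqref{topm} give
\begin{equation}\label{diff}
|\mu_t(y^\alpha)-\tilde\mu_t(y^\alpha)|=\Big|\int_0^t(\mu_s-\tilde\mu_s)(h_s)\,ds\Big|\le2^{-M'}.
\end{equation}

\emph{Step 5: from moments to cumulants.} Put
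\[
\Delta=\sum_{|\alpha|\le M'}\frac{\Omega^{|\alpha|}}{\alpha!}\big(\mu_t(y^\alpha)-\tilde\mu_t(y^\alpha)\big)\theta^\alpha .
\]
Up to degree $M'$, the series $\psi+\Delta$ agrees with the formal series $\E e^{\Omega\ip\theta{Y(t)}}$. Consequently,
\[
\Pi_{M'}S-S^{M'}=\eps\,\Pi_{M'}\log(1+\Delta/\psi).
\]
By \eqref{diff}, $\|\Delta\|_\rho\le2^{-M'}e^{d\Omega\rho}$. For $\rho\le\gamma_0\rho_0$, Lemma \ref{Lex} and monotonicity give $\|U^{M'}\|_\rho\le\rho$, so $\|1/\psi\|_\rho\le e^{\Omega\rho}$. Take $\rho_1=\min\{\gamma_0\rho_0,\eta/(4d+4)\}$. Since $\log2>1/2$, for large $\Omega$ we have
\[
\|\Delta/\psi\|_{\rho_1}\le2^{1-\eta\Omega}e^{\eta\Omega/4}\le\tfrac12e^{-\eta\Omega/4}.
\]
The power series of the logarithm now gives the claim.
\end{proof}

\subsection*{Proofs of the general results}

\begin{proof}[Proof of Theorem \ref{main}]
Take $c\le\eta$ and $M'=\lfloor\eta\Omega\rfloor$. Existence follows from Lemma \ref{Lex}, and finiteness of the cumulants from \eqref{mom}. Lemmas \ref{Ltwo} and \ref{Ltop} give, for $t\in I$ and $1\le m\le M\le c\Omega$,
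\[
\sum_{|\alpha|=m}|s^M_\alpha-s_\alpha|\le C^m(CM/\Omega)^{M+1-m}+\rho_1^{-m}e^{-\eta\Omega/4}.
\]
Since $x\log x\ge-1/e$, we have $(CM/\Omega)^M\ge e^{-\Omega/(eC)}\ge e^{-\eta\Omega/4}$ once $C\ge4/(e\eta)$. If $CM\le\Omega$, the second term is therefore at most $\rho_1^{-m}(CM/\Omega)^{M+1-m}$. Enlarge $C$ to absorb this term and the change of coordinates. Finally, decrease $c$ so that $Cc\le e^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{steady}]
Write solutions of the closure equation as $\ip\theta{\xi^*}+U$. Then $U$ solves the autonomous equation \eqref{Ueq} associated with $\phi\equiv\xi^*$, with its own initial value. Put $\rho=\gamma_0\rho_0$ and $D=M$. By Lemma \ref{Llin} and \eqref{lip}, the $\|\cdot\|_\rho$-distance between two solutions decays at least at rate $\lambda/2$ while both are small at radius $\rho$.

By Lemma \ref{Lex} and monotonicity, the solution with $\xi_0=\xi^*$ satisfies $\|NU\|_\rho\le q\rho/2$ at all times. Comparison with its time shifts shows that it converges to a steady state. This steady state lies in the interior of the set of small polynomials, so it is locally exponentially stable. For general $\xi_0\in\mathcal K$ we have $U=U^M+\ip\theta{\phi(t)-\xi^*}$. This is small at all large times, and hence converges to the same steady state.

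For $\xi_0=\xi^*$, Lemma \ref{Lex} with radius $\eps/\delta$ shows that the mean of the closure of order one stays within $C\eps$ of $\xi^*$. Lemma \ref{Ltwo}, applied to the orders $1$ and $M$, gives the same conclusion for order $M$.

If the process is irreducible, the drift inequality for $w$ makes it ergodic \cite{MT,GBK}. By \eqref{mom} and uniform integrability, its moments up to order $M$ converge to the stationary ones. In \textbf{R3} we may therefore let $t\to\infty$ in \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sse}]
Let $m=|\alpha|\le M$, and fix $t$ and $\xi_0$. By Lemma \ref{Lex}, the map $\eps\mapsto s^M_\alpha(t)$ is defined on the complex disc $|\eps|<\delta\rho_0/M$ and bounded there by $C^m$. It is holomorphic because \eqref{Ueq} is polynomial in $U^M$ and $\eps$. By Lemma \ref{Ltwo}, its Taylor coefficients of index $j\le M-m$ do not change when $M$ increases. For large $M$, the coefficient of $\theta^\alpha$ in \eqref{closure} is the same equation as in \eqref{exact}. These Taylor coefficients thus solve \eqref{exact} formally, so they are the $s_\alpha^{(j)}(t)$.

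Take $M=J+m-1$ and $c\le\delta\rho_0/2$. Cauchy's estimate gives
\[
\Big|s^M_\alpha-\sum_{j<J}s^{(j)}_\alpha\eps^j\Big|\le2C^m\Big(\frac{M\eps}{\delta\rho_0}\Big)^J .
\]
Now add \eqref{bound}, whose exponent is $M+1-m=J$.
\end{proof}

\subsection*{Proofs for the examples}

\begin{proof}[Proof of Proposition \ref{bimol}]
With at most two reactant molecules, we have $|a_k(\xi,\eps)-a_k(\xi,0)|\le C\eps w$ and $a_k\le Cw^2$. The left side of $\mathbf{DD}_\Omega$ is thus at most $b_1+b_2-b_2w+C(\eps+c_0)w$. Take $c_0$ and $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Detailed balance gives $\pi(x+1)/\pi(x)=(x+\Omega)/(2(x+1))$. The stationary moment generating function is therefore $G(\theta)=(2-e^\theta)^{-\Omega}$.

Let $\bar S$ be a steady state of the closure, and let $\psi=e^{\Omega\bar S}$. With $\partial=d/d\theta$,
\[
2\Omega^2\psi\,\mathcal H(\bar S)=(1-e^{-\theta})\,\mathcal T\psi,\qquad\mathcal T=\big(e^\theta(\partial+\Omega+1)-2\partial\big)(\partial+\Omega).
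\]
Hence $\mathcal T\psi=O(\theta^M)$. Both $G$ and $e^{-\Omega\theta}$ are annihilated by $\mathcal T$. Put $u=(1-\bar s_1)/2$ and
\[
\hat\psi=(1-u)G+ue^{-\Omega\theta}=G\,(1+uR),\qquad R(\theta)=(2e^{-\theta}-1)^\Omega-1 .
\]
The functions $\psi$ and $\hat\psi$ have the same value and derivative at $0$, where the leading coefficient of $\mathcal T$ does not vanish. So $\psi-\hat\psi=O(\theta^{M+2})$. Since $\log\psi$ has degree at most $M$, it follows that
\begin{equation}\label{cancel}
[\theta^{M+1}]\log(1+uR)=-[\theta^{M+1}]\log G .
\end{equation}

Let $\theta_c=\log2$. The inequality $j^M2^{-j}\ge\frac12\int_{j-1}^jx^M2^{-x}dx$ gives
\[
[\theta^{M+1}]\log G=\frac{\Omega}{(M+1)!}\sum_{j\ge1}j^M2^{-j}\ge\frac{\Omega}{2(M+1)\,\theta_c^{M+1}}.
\]
The function $R$ is entire, and $|R|\le(2e^\rho-1)^\Omega\le e^{2\Omega\rho}$ on $|\theta|\le\rho$. If $|u|e^{2\Omega\rho}\le1/2$, Cauchy's estimate bounds the modulus of the left side of \eqref{cancel} by $2|u|e^{2\Omega\rho}\rho^{-M-1}$. For every $\rho>0$ we thus have
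\[
|u|\ge e^{-2\Omega\rho}\min\Big\{\frac12,\ \frac{\Omega\,(\rho/\theta_c)^{M+1}}{4(M+1)}\Big\}.
\]
If $M\le\Omega$, take $\rho=M/\Omega$ and use $\theta_c<1$ to get $|u|\ge\frac18e^{-2M}(M/\Omega)^M$. If $M>\Omega$, take $\rho=1$ and use $\theta_c^{-k}\ge2^{k/2}\ge k/2$ to get $|u|\ge\frac18e^{-2\Omega}$. This proves the first inequality. The second holds because $(m/(e^2\Omega))^m$ decreases for $0<m\le\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
Put $\Lambda(\theta)=S^M(\theta,0,0)$, $h(\theta)=\partial_2S^M(\theta,0,0)$ and $\nu(\theta)=\frac12(e^\theta-1)+e^{-\theta}-1$. Equation \eqref{closure} gives the closed subsystem
\[
\partial_t\Lambda=\Pi_M\big[\nu\Lambda'+\tfrac14(e^\theta-1)\big],\qquad
\partial_th=\Pi_{M-1}\big[1-(3-\nu)h'-(1+3\Lambda')h\big].
\]
The predicted mean of $\Sp_2$ is $h(0)$. The first system is triangular with diagonal entries $-j/2$, $1\le j\le M$. Its unique steady state is $\Pi_M\bar\Lambda$, where $\bar\Lambda=-\frac12\log(2-e^\theta)$. The steady states $h$ are then exactly the polynomials $\Pi_{M-1}\hat h$, where $\hat h$ is analytic near $0$ and satisfies
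\begin{equation}\label{hode}
(3-\nu)\hat h'+(1+3\bar\Lambda')\hat h=1,\qquad[\theta^M]\hat h=0 .
\end{equation}

On the unit disc, $|\nu|\le\frac32(e-1)<3$. The only singularity of $\bar\Lambda'$ there is a simple pole at $\theta_c=\log2$, and $\nu(\theta_c)=0$. Hence
\[
\frac{1+3\bar\Lambda'}{3-\nu}=\frac1{2(\theta_c-\theta)}+P(\theta),
\]
with $P$ analytic on the unit disc and real on its real diameter. Let $E(\theta)=\exp(-\int_0^\theta P)$ and $g=1/((3-\nu)E)$. Both are analytic on the disc and positive on the real diameter. The solutions of the differential equation in \eqref{hode} are $h_*+Bh_0$, where $B$ is a constant and
\[
h_0=(\theta_c-\theta)^{1/2}E(\theta),\qquad
h_*=-(\theta_c-\theta)E(\theta)\int_0^1\tau^{-1/2}g\big(\theta_c+\tau(\theta-\theta_c)\big)\,d\tau .
\]
The function $h_*$ is analytic on the whole unit disc, and $h_*(0)<0$. In particular, $[\theta^M]h_*=O(\rho^{-M})$ for any $\rho\in(\theta_c,1)$. Since $E$ is analytic on a disc of radius larger than $\theta_c$ and $E(\theta_c)\ne0$, Darboux's theorem \cite[Chapter VI]{FS} gives
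\[
[\theta^M]h_0\sim-\frac{E(\theta_c)\,\theta_c^{1/2-M}}{2\sqrt\pi\,M^{3/2}} .
\]
For large $M$, the second condition in \eqref{hode} thus determines $B$ uniquely, and $B\to0$ as $M\to\infty$. Therefore $h(0)\to h_*(0)<0$.
\end{proof}

\end{document}
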